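# Decoder Memory and Reconstruction Privacy at Low Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder that observes its side information causally gains nothing by remembering it, as long as only rate and distortion matter. We study what changes, for i.i.d. sources on finite alphabets, when the reconstruction must also be hidden from an eavesdropper. Kittichokechai, Oechtering and Skoglund gave an outer bound for this problem and an inner bound achieved by memoryless decoders. We compare the true region with these bounds as the rate $R$ tends to zero, using the squared coefficient of $\sqrt R$ in the weighted equivocation-distortion tradeoff. On this scale, memory closes at most a fraction $\rho^2$ of the gap, where $\rho$ is a conditional maximal correlation of the source and the side information. For every value of $\rho$, some source attains this fraction. When the eavesdropper has no side information, neither bound is tight for almost every source and distortion measure. In the binary erasure example at perfect privacy, no rate helps a memoryless decoder, whereas memory lowers the distortion by $\Theta(\sqrt R)$. For privacy at the encoder, the inner bound is exact at all rates.

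## I. Introduction

A user who acts on messages from a remote service may want those actions to remain unpredictable to anyone reading the messages. Kittichokechai, Oechtering and Skoglund [1] formalized this requirement as *end-user privacy*. An encoder describes a source $X^n$ by a public message $W$. A stochastic decoder combines $W$ with side information $Y^n$ to produce $\hat X^n$. Privacy is the equivocation $H(\hat X^n|W,Z^n)/n$ at an eavesdropper with side information $Z^n$.

Suppose that $Y^n$ arrives causally. The optimal tradeoff is determined in [1] for *memoryless* decoders, which use only $W$ and the current symbol $Y_i$. For decoders that remember the past, [1] leaves a gap between an inner and an outer bound. In this work we ask how much of that gap memory can close.

Memory can help because past side information acts as a pad. The decoder knows the pad exactly, and the encoder has a noisy estimate of it. They need not agree on a key, since the encoder can choose its message against the estimate. We show that this can change the order of the return on rate from $R$ to $\sqrt R$. Our main converse limits what any code can gain in this way.

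### A. Overview of Results and Organization

- Section II-B associates with the inner bound, the true region and the outer bound a squared coefficient of $\sqrt R$ at zero rate. For every finite source, the true coefficient is at most $(1-\rho^2)V_{\rm in}+\rho^2V_{\rm out}$. Examples attain equality for every $\rho$.
- Section II-C determines when memory produces a square-root gain, assuming that the optimal zero-rate decoder is unique and that $Z$ is a function of $Y$. For constant $Z$, it follows that both bounds of [1] are almost always loose.
- Section II-D shows that memory adds at most $I(X;Y|Z)$ to the equivocation at any rate. It also closes the gap for causal reconstruction with privacy at the encoder.
- Section III treats the erasure example of [1]. At erasure probability $1/2$, perfect privacy and low rate, the distortion gain is asymptotically between $1/\sqrt3$ and $1/\sqrt2$ of what the outer bound allows. The inner bound allows no gain. A second example has a gain of order $R^{2/3+o(1)}$.

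We do not characterize the full causal region for general sources.

### B. Related Work

Weissman and El Gamal [2] showed that memoryless decoding is optimal for causal side information without privacy. Secrecy of the reconstruction with a shared key was studied by Merhav [3] and by Schieler and Cuff [4]. Kaspi and Merhav [5] considered causal codes that protect the source. We know of no earlier improvement of the causal bounds in [1].

An equivocation constraint resembles a constraint on the law of the output. Common randomness helps under such constraints [6], side information can partly replace it [7], and uncoded schemes can beat separation [8]. Imperfectly shared randomness has also been used in communication complexity [9]. Our schemes are in the same spirit, but the decoder must find a pad that its own past outputs have not revealed.

The converse builds on Witsenhausen's tensorization of maximal correlation [10]; see [11], and [12] for the conditional version. Conditioning on a message destroys the product structure that this theorem needs, and Lemma 1 supplies a replacement. Revealing a little information to remove long-range dependence is familiar from the pinning lemma [13]. Our construction averages many weak copies, as in the Kesten–Stigum argument [14], with weights taken from the polynomial of the tribes function [15].

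## II. End-user Privacy with Causal Side Information

### A. Problem Formulation

All alphabets are finite and logarithms are natural. The triples $(X_i,Y_i,Z_i)$ are i.i.d. with law $P_{XYZ}$, whose three marginals are positive. The decoder estimates $F(X_i,Y_i)$ under a distortion measure $d\ge0$. We write $Ed$ for $E[d(F(X,Y),\hat X)]$, or for its time average in a code.

**Definition 1.** A code consists of a message $W\in\mathcal W$ that is a function of $X^n$, and a causal decoder $\hat X_i\sim p(\hat x_i|w,y^i,\hat x^{i-1})$. The decoder is *memoryless* if these laws depend only on $(w,y_i)$.

**Definition 2.** The region $\mathcal R$ consists of the tuples $(R,D,\Delta)\in\mathbb R_+^3$ such that, for every $\delta>0$ and all large $n$, some code satisfies
$$\tfrac1n\ln|\mathcal W|\le R+\delta,\qquad Ed\le D+\delta,\qquad \tfrac1nH(\hat X^n|W,Z^n)\ge\Delta-\delta .$$

Let $\mathcal R_{\rm in}$ be the set of tuples with $R\ge I(X;U)$, $D\ge Ed$ and $\Delta\le H(\hat X|U,Z)$ for some law
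$$P_{XYZ}(x,y,z)\,P_{U|X}(u|x)\,q_u(\hat x|y).\tag{1}$$
Define $\mathcal R_{\rm out}$ in the same way with $\Delta\le H(\hat X|Z)$. This is the outer bound of [1], which allows further conditioning on any function of $U$; the constant function gives the largest set. Propositions 2 and 3 of [1] state that
$$\mathcal R_{\rm in}\subseteq\mathcal R\subseteq\mathcal R_{\rm out},\tag{2}$$
and that the closed set $\mathcal R_{\rm in}$ is the region for memoryless decoders.

The decoder achieving $\mathcal R_{\rm in}$ reads a codeword $u^n$ from $W$ and applies $q_{u_i}$ to $Y_i$. We may therefore apply the inner bound to blocks of $k$ letters, provided that the block kernels are causal.

### B. Result

Fix a weight $\lambda>0$ and let
$$J(R)=\sup\{\Delta-\lambda D:(R,D,\Delta)\in\mathcal R\}.$$
Define $J_{\rm in}$ and $J_{\rm out}$ likewise.

Let $\mathcal Q$ be the polytope of kernels $q(\hat x|y)$. Under the law $P_q=P_{XYZ}\,q$, let $r_q$ be the conditional law of $\hat X$ given $Z$, and put
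$$\Phi(q)=H_q(\hat X|Z)-\lambda E_qd,\qquad J_0=\max_{q\in\mathcal Q}\Phi(q).$$
All three functions $J,J_{\rm in},J_{\rm out}$ equal $J_0$ at $R=0$. We call the maximizers of the concave function $\Phi$ *optimal kernels*.

By strict concavity of entropy, all optimal kernels have the same $r_q=r$. This $r$ is positive: otherwise, mixing in a fraction $t$ of the uniform kernel would gain order $t\ln(1/t)$ and lose only $O(t)$. Define
$$\ell_q(x)=\sum_{y,z,\hat x}P(y,z|x)\,q(\hat x|y)\big[-\ln r(\hat x|z)-\lambda d(F(x,y),\hat x)\big]$$
and $\bar\ell_q=\sum_xP_X(x)\ell_q(x)$. Then, for every $q\in\mathcal Q$,
$$\Phi(q)=\bar\ell_q-D(r_q\|r\,|P_Z),\qquad \bar\ell_q\le J_0.\tag{3}$$
The inequality follows by differentiating $\Phi$ at an optimal kernel in the direction of $q$. We extend $\ell_q$, $\bar\ell_q$ and $r_q$ linearly to all real arrays $v(\hat x|y)$.

**Definition 3.** Put $f_v=\ell_v-\bar\ell_v$ and $\|v\|^2=\sum_xP_X(x)f_v(x)^2$. For a random kernel $\mathbf q$, let $\operatorname{var}(\mathbf q)=E\|\mathbf q-E\mathbf q\|^2$. Define
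$$V_{\rm in}=\max\{\operatorname{var}(\mathbf q):E\Phi(\mathbf q)=J_0\},\qquad V_{\rm out}=\max\{\operatorname{var}(\mathbf q):\Phi(E\mathbf q)=J_0\}.$$
Let $\underline V$ and $\overline V$ be the lower and upper limits of $(J(R)-J_0)^2/(2R)$ as $R\downarrow0$.

By compactness and Carathéodory's theorem, finitely supported laws attain both maxima. In $V_{\rm in}$ the choice of kernel is public, so each realization must be optimal. In $V_{\rm out}$ the choice is treated as secret, so only the average must be optimal.

**Proposition 1 (The known bounds at low rate).** As $R\downarrow0$,
$$J_{\rm in}(R)=J_0+\sqrt{2V_{\rm in}R}+o(\sqrt R),\qquad J_{\rm out}(R)=J_0+\sqrt{2V_{\rm out}R}+o(\sqrt R).$$
If the optimal kernel is unique, then $V_{\rm in}=0$ and $J_{\rm in}(R)=J_0+O(R)$.

*Proof:* See Appendix A. ∎

Thus (2) gives $V_{\rm in}\le\underline V\le\overline V\le V_{\rm out}$.

**Definition 4.** The maximal correlation $\rho_m(X;Y)$ is the square root of the maximum of $E[E[g(Y)|X]^2]$ over functions with $Eg=0$ and $Eg^2\le1$. Let
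$$\rho=\inf_{P_{\bar Z|Z}}\ \max_{s:\,P_{\bar Z}(s)>0}\rho_m(X;Y|\bar Z=s),$$
where $\bar Z$ is the output of a finite channel with input $Z$. In particular, $\rho\le\rho_m(X;Y)$.

**Proposition 2 (Converse for decoders with memory).** For every finite source, function $F$, distortion measure and $\lambda>0$,
$$\overline V\le(1-\rho^2)V_{\rm in}+\rho^2V_{\rm out}.\tag{4}$$

*Proof:* See Appendix C. The gain from the message is controlled by how well the encoder can predict the decoder's current kernel. By the following lemma, any predictability beyond $\rho^2$ is available to an eavesdropper who receives a small amount of extra information. ∎

**Lemma 1.** Fix a finite triple $(X,Y,\bar Z)$ and let $\bar\rho=\max_s\rho_m(X;Y|\bar Z=s)$. For every $\epsilon>0$ there are constants $M,C$ with the following property. For every $n$ and every function $W$ of $X^n$, some channel maps $(W,Y^n,\bar Z^n)$ to a sequence $Q^n$ over $\mathcal Y^M$ such that
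$$E\,D\Big(P_{Q^n|W,Y^n,\bar Z^n}\,\Big\|\,\prod_{i=1}^nP_{Y|\bar Z}^{\otimes M}(\cdot|\bar Z_i)\Big)\le CH(W)+n\epsilon,\tag{5}$$
and, for every $i$ and every real function $g=g(W,Y^i)$,
$$E\big[E[g|X^n]^2\big]\le(\bar\rho^2+\epsilon)E[g^2]+(1-\bar\rho^2)E\big[E[g|W,Q^i]^2\big].\tag{6}$$

*Proof:* See Appendix B. ∎

The constants do not depend on $n$, and one sequence $Q^n$ serves for all functions $g$.

**Proposition 3 (Tightness).** For every $\rho_0\in[0,1]$ there are a source and a distortion measure for which, with $F(x,y)=x$ and $\lambda=1$,
$$\rho=\rho_0,\qquad V_{\rm in}=0,\qquad V_{\rm out}=\tfrac13,\qquad \underline V=\overline V=\tfrac13\rho_0^2 .$$

*Proof:* Appendix D builds such a source from any finite pair of maximal correlation $\rho_0$ with nonconstant components. The decoder stores noisy observations and outputs them later, in an order selected by the message. ∎

### C. When Memory Helps

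**Proposition 4 (Square-root law).** Suppose that the optimal kernel $q^*$ is unique and that $Z$ is a function of $Y$. If
$$V_{\rm out}>0\quad\text{and}\quad I(X;Y|\hat X,Z)>0\ \text{ under }P_{q^*},\tag{7}$$
then $J(R)-J_0=\Theta(\sqrt R)$. If (7) fails, then $J(R)-J_0=o(\sqrt R)$, and this second statement needs no assumption on $Z$.

*Proof:* See Appendix E. Achievability uses only one past symbol. ∎

The second condition in (7) says that the zero-rate output leaves some correlation between $X$ and $Y$ unrevealed. The pad is made from that correlation.

**Proposition 5 (Both bounds are almost always loose).** Let $Z$ be constant, $F(x,y)=x$, and $|\mathcal X|,|\mathcal Y|,|\hat{\mathcal X}|\ge2$. For Lebesgue-almost every $(P_{XY},d)$ and all sufficiently small $\lambda>0$,
$$0=V_{\rm in}<\underline V\le\overline V<V_{\rm out}.$$
In particular, both inclusions in (2) are strict.

*Proof:* See Appendix F. ∎

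### D. Special Case: End-user Privacy at the Encoder

The next statement holds at all rates.

**Proposition 6 (Rate-distortion-equivocation region).** If $(R,D,\Delta)\in\mathcal R$, then $(R,D,[\Delta-I(X;Y|Z)]^+)\in\mathcal R_{\rm in}$. Moreover, $\mathcal R=\mathcal R_{\rm in}$ whenever $X-\bar Z-Y$ is a Markov chain for some channel $P_{\bar Z|Z}$. This includes privacy at the encoder, where $Z=X$.

*Proof:* Let $T$ be an independent uniform time index and let $U=(T,W,X^{T-1})$. Given $(X^n,Y_i,Z_i)$, the law of $Y^{i-1}$ depends only on $X^{i-1}$. Hence $(U,X_T,Y_T,Z_T,\hat X_T)$ has the form (1), and $I(X_T;U)=H(W)/n$. Data processing gives
$$\begin{aligned}H(\hat X^n|W,Z^n)&\le H(\hat X^n|X^n,Z^n)+I(X^n;Y^n|W,Z^n)\\&\le nH(\hat X_T|U,X_T,Z_T)+nI(X;Y|Z).\end{aligned}\tag{8}$$
Dropping $X_T$ from the conditioning proves the first claim.

For the second claim, generate $\bar Z^n$ from $Z^n$ and use $U=(T,W,\bar Z^{T-1})$. Given $(X^n,\bar Z^{i-1},Y_i,Z_i)$, the law of $Y^{i-1}$ depends only on $\bar Z^{i-1}$, so (1) holds again. The rate bound follows from $I(X_i;W,\bar Z^{i-1})\le I(X_i;W,X^{i-1})$. Finally,
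$$H(\hat X^n|W,Z^n)=H(\hat X^n|W,Z^n,\bar Z^n)\le nH(\hat X_T|U,Z_T).\qquad∎$$

## III. Binary Examples

We first take the example of [1]. The source $X$ is a uniform sign, and $Y$ equals $X$ except that it is erased with probability $p\in(0,1)$. The variable $Z$ is constant, $F(x,y)=x$, the output is a sign, and the distortion is Hamming. Let $D^*(R)$ be the least distortion at perfect privacy $\Delta=\ln2$, and define $\kappa(R)$ by
$$D^*(R)=\frac p2\Big(1-\kappa(R)\sqrt{2R}\Big).$$

**Proposition 7 (Erasure example at perfect privacy).** With $\mathcal R_{\rm in}$ in place of $\mathcal R$, one has $\kappa(R)=0$ for all $R>0$. With $\mathcal R_{\rm out}$, one has $\kappa(R)\to1$ as $R\downarrow0$. For the true region, with $\beta=\min(p,1-p)$,
$$\frac{\beta}{\sqrt{1-\beta^2}}\le\liminf_{R\downarrow0}\kappa(R)\le\limsup_{R\downarrow0}\kappa(R)\le\sqrt{1-p}.$$

*Proof:* See Appendix G. The pad is built from the erasure pattern, which the output conceals. ∎

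**Remark 1.** For $p=1/2$, a two-letter scheme already shows the gain. Let $U$ be $X_1X_2$, flipped with probability $1/4$. Copy unerased symbols, and fill an erased first position with a fair sign. Fill an erased second position with a sign of mean $U\hat X_1/2$ if $Y_1$ is unerased, and with $-U\hat X_1$ otherwise. Then
$$E[U\hat X_1\hat X_2]=\tfrac18+\tfrac18-\tfrac14=0.$$
The other nonconstant monomials in $U,\hat X_1,\hat X_2$ have mean zero by symmetry, so the output is uniform given $U$. The rate is below $0.095$ bit per symbol, and the distortion is $15/64<1/4$.

The second example shows that the assumption on $Z$ in Proposition 4 cannot simply be dropped. Let $X=(A,S)$, where $A$ is a fair bit and $S$ is an independent fair sign. If $A=1$, then $Y=Z=e$. If $A=0$, then $Y=SN$ and $Z=SN'$, where $N,N'$ are independent noise signs of mean $a\in(0,1)$. The output is a sign, the distortion is $1-AS\hat X$, and $\lambda=1$. The uniform kernel is the unique optimal kernel, and (7) holds.

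**Proposition 8 (An intermediate exponent).** For this source, $J(R)-J_0=R^{2/3+o(1)}$ as $R\downarrow0$.

*Proof:* See Appendix H. ∎

## IV. Conclusion

Under reconstruction privacy, past side information can be useful to a causal decoder. At low rates it closes at most a fraction $\rho^2$ of the gap between the squared coefficients of the bounds in [1], and no smaller function of $\rho$ works for all sources. The full causal region remains open in general. So does the exact constant in the erasure example, which we have placed between $1/\sqrt3$ and $1/\sqrt2$ for $p=1/2$.

## Appendix A: Proof of Proposition 1

We begin with three facts that are also used later.

*Gain from the message.* There is a constant $c$, depending only on the single-letter problem, such that every law (1) satisfies
$$H(\hat X|Z)-\lambda Ed\le J_0+\sqrt{2\operatorname{var}(q_U)\,I(X;U)}+c\,I(X;U).\tag{9}$$
To see this, put $\bar q=Eq_U$ and $f(u,x)=f_{q_u-\bar q}(x)$. By nonnegativity of divergence and (3), the left side is at most
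$$E\ell_{q_U}(X)=\bar\ell_{\bar q}+Ef(U,X)\le J_0+Ef(U,X).$$
Under $P_UP_X$, the function $f$ has mean zero and variance $\operatorname{var}(q_U)$. Choose $c$ so that $|f|\le3c$ for all kernels. The Donsker–Varadhan inequality and Bernstein's moment bound [16] give
$$sEf(U,X)\le I(X;U)+\frac{s^2\operatorname{var}(q_U)}{2(1-cs)},\qquad 0<s<1/c .$$
Optimizing over $s$ proves (9).

*Continuity.* Suppose that $(X,Y,Z)\sim P_{XYZ}$, that $I(A;X,Y,Z)\le\delta$, and that $\hat X\sim q_A(\cdot|Y)$ given $(A,X,Y,Z)$. Let $B$ be a function of $A$ and put $\mathbf b=E[q_A|B]$. Pinsker's inequality gives $E\|P_{XYZ\hat X|B}-P_{\mathbf b}\|_1\le\sqrt{2\delta}$. By uniform continuity on the simplex,
$$\big|H(\hat X|B,Z)-\lambda Ed-E\Phi(\mathbf b)\big|\le\omega(\delta).\tag{10}$$
Here $\omega(\delta)\downarrow0$ as $\delta\downarrow0$, and $\omega$ does not depend on the alphabets of $A$ and $B$. In the same way, $H(\hat X|B,X,Z)-E[H_{\mathbf b}(\hat X|X,Z)]$ tends to zero with $\delta$.

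*Compactness.* Define $V_{\rm in}(\delta)$ and $V_{\rm out}(\delta)$ by replacing "$=J_0$" with "$\ge J_0-\delta$" in Definition 3. The laws on $\mathcal Q$ form a weakly compact set, and all the functionals involved are continuous. Hence
$$V_{\rm in}(\delta)\downarrow V_{\rm in},\qquad V_{\rm out}(\delta)\downarrow V_{\rm out}\qquad(\delta\downarrow0).\tag{11}$$

**Upper bounds.** Take a law (1) with $I(X;U)\le R$ whose objective is within $R$ of $J_{\rm in}(R)\ge J_0$. By (10) with $A=B=U$, we have $\operatorname{var}(q_U)\le V_{\rm in}(R+\omega(R))$. Now apply (9) and (11). For $J_{\rm out}$, take $B$ constant.

**Lower bounds.** Take a finitely supported random kernel $q_U$ with optimal mean and variance $V>0$. With $f$ as above and $\theta>0$ small, set
$$P_\theta(u,x)=P_U(u)P_X(x)\big(1+\theta f(u,x)\big).\tag{12}$$
Both marginals are preserved. Also $I(X;U)=\theta^2V/2+O(\theta^3)$ and $E\ell_{q_U}(X)=J_0+\theta V$.

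The outer objective equals $E\ell_{q_U}(X)-D(P_{\hat X|Z}\|r\,|P_Z)$. The divergence is $O(\theta^2)$, because $P_{\hat X|Z}=r+O(\theta)$ and $r>0$. If every $q_u$ is optimal, then $P_{\hat X|UZ}=r+O(\theta)$, and the same estimate applies to the inner objective. In either case we obtain $J_0+\sqrt{2VR}-O(R)$.

**Unique optimal kernel.** Consider any law (1) with $I(X;U)\le R$. Put $v_u=q_u-q^*$ and $\delta_u=\|P_{X|U=u}-P_X\|_1$, so that $E\delta_U^2\le2R$. Conditional on $U=u$, the objective is
$$E[\ell_{q_u}(X)|u]-D(P_{Z\hat X|u}\|P_{Z|u}\,r).$$
The $L^1$ distance between the two arguments of the divergence is at least $\|P_Zr_{v_u}\|_1-2\delta_u$. By Pinsker's inequality and $\bar\ell_{v_u}\le0$, the objective is at most
$$E[\ell_{q^*}(X)|u]-|\bar\ell_{v_u}|-\tfrac14\|P_Zr_{v_u}\|_1^2+c_1\delta_u\|v_u\|_1+2\delta_u^2 .$$

The linear map $v\mapsto(\bar\ell_v,r_v)$ vanishes at no nonzero point of the closed polyhedral cone generated by $\mathcal Q-q^*$, since such a point would give a second optimal kernel. As $v_u$ is bounded, the two negative terms therefore sum to at most $-c_2\|v_u\|_1^2$ for some $c_2>0$. The objective is thus at most $E[\ell_{q^*}(X)|u]+O(\delta_u^2)$, which averages to $J_0+O(R)$. ∎

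**Block form.** For the $k$-fold source with additive distortion, subadditivity of entropy shows that the zero-rate optimum is $kJ_0$, with output law $r^{\otimes k}$. Let $\Gamma_U$ be a finitely supported random block kernel whose realizations are all causal and optimal. Let $\operatorname{var}_k$ be the variance of Definition 3 for this source. Applying (12) to blocks gives $kJ(R)\ge kJ_0+\sqrt{2kR\operatorname{var}_k(\Gamma_U)}-O(R)$. Hence
$$\underline V\ge\operatorname{var}_k(\Gamma_U)/k.\tag{13}$$

## Appendix B: Proof of Lemma 1

If $\bar\rho^2+\epsilon\ge1$, draw $Q^n$ from the reference law in (5). Assume now that $\bar\rho^2+\epsilon<1$.

**A threshold polynomial.** Choose $\bar\rho^2<\tau<a<\bar\rho^2+\epsilon/2$. For an integer $L$, put $N=\lceil a^{-L}\rceil$ and
$$\pi(t)=1-(1-t^L)^N=\sum_{j\ge1}c_jt^j,\qquad \sigma=\sum_j|c_j|\tau^j=(1+\tau^L)^N-1 .$$
On $[0,1]$ we have $1-e^{-(t/a)^L}\le\pi(t)\le1$, and $\sigma\to0$ as $L\to\infty$. Fix $L$ so large that $2|\mathcal Y|\sigma\le\epsilon$ and $\pi\ge1-\epsilon/2$ on $[\bar\rho^2+\epsilon/2,1]$. Then
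$$t\le\bar\rho^2+\epsilon/2+(1-\bar\rho^2)\pi(t)\qquad(0\le t\le1).\tag{14}$$

For each $j$ with $c_j\ne0$, let $M_j=\lceil|c_j|\tau^{-j}\rceil$, and put $M=\sum_jM_j$. Since $|c_j|\ge1$ for these $j$,
$$\sum_jc_j^2/M_j\le\sigma,\qquad \sum_jM_j\tau^{2j}\le2\sigma.\tag{15}$$

**Construction.** Given $(W,\bar Z^n)$, define a Markov chain on $\mathcal Y^n$. From the current state, draw $x^n$ according to $P_{X^n|W,Y^n,\bar Z^n}$, and then draw the next state according to $P_{Y^n|X^n,\bar Z^n}$. This chain preserves the law of $(W,Y^n,\bar Z^n)$. Its operator is
$$Kg=E\big[E[g|X^n,\bar Z^n]\,\big|\,W,Y^n,\bar Z^n\big].$$
On $L^2(W,Y^n,\bar Z^n)$, the operator $K$ is self-adjoint with spectrum in $[0,1]$, and
$$\langle g,Kg\rangle=E\big[E[g|X^n,\bar Z^n]^2\big]\ge E\big[E[g|X^n]^2\big].\tag{16}$$

For each $j$, run $M_j$ chains for $j$ steps. All $M$ chains start at $Y^n$ and use independent randomness. Let $Q_i$ list the $i$th letters of their final states.

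**Proof of (5).** Let $\mu_j$ be the conditional law, given $(W,Y^n,\bar Z^n)$, of the state after $j$ steps. Let $\nu_j$ be the corresponding law for the chain that omits $W$ from the conditioning. By stationarity, each step contributes at most $I(X^n;W|Y^n,\bar Z^n)\le H(W)$ to the expected divergence between the two path laws. Hence $E\,D(\mu_j\|\nu_j)\le jH(W)$.

The second chain acts independently on each letter. Given $\bar Z_i=s$, its one-letter kernel $k_s$ is reversible for $P_{Y|\bar Z=s}$, and its eigenvalues on mean-zero functions lie in $[0,\bar\rho^2]$. Therefore
$$\sum_yP(y|s)\,\chi^2\big(k_s^j(\cdot|y)\,\big\|\,P_{Y|\bar Z=s}\big)=\operatorname{tr}(k_s^{2j})-1\le|\mathcal Y|\tau^{2j}.$$

Let $\Pi=\prod_iP_{Y|\bar Z}(\cdot|\bar Z_i)$. The Donsker–Varadhan inequality, applied to $\ln(\nu_j/\Pi)$, gives
$$D(\mu_j\|\Pi)\le2D(\mu_j\|\nu_j)+\ln E_{\nu_j}[\nu_j/\Pi].$$
The last term is a sum of $n$ one-letter terms $\ln(1+\chi^2)$. Thus
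$$E\,D(\mu_j\|\Pi)\le2jH(W)+n|\mathcal Y|\tau^{2j}.$$
Summing over the chains and using (15) proves (5), with $C=2\sum_jjM_j$.

**Proof of (6).** Given $g(W,Y^i)$, let $\bar g_j$ be the average of $g$ over the $M_j$ final states of the chains of length $j$. Put $\hat g=\sum_jc_j\bar g_j$, which is a function of $(W,Q^i)$.

Given $(W,Y^n,\bar Z^n)$, the mean of $\hat g$ is $\pi(K)g$. By stationarity and (15), its expected conditional variance is at most $\sigma E[g^2]$. Hence
$$\begin{aligned}E\big[E[g|W,Q^i]^2\big]&\ge2E[g\hat g]-E[\hat g^2]\\&\ge\langle g,(2\pi-\pi^2)(K)g\rangle-\sigma E[g^2]\\&\ge\langle g,\pi(K)g\rangle-\tfrac\epsilon2E[g^2].\end{aligned}$$
Apply (14) to the eigenvalues of $K$ and combine it with this estimate and (16). ∎

## Appendix C: Proof of Proposition 2

Fix a channel $P_{\bar Z|Z}$ and $\epsilon>0$. For $R>0$, put $R'=R+R^2$ and choose a code with $H(W)\le nR'$ and
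$$G:=\tfrac1nH(\hat X^n|W,Z^n)-\lambda Ed\ge J(R)-R\ge J_0-R .$$
Using fresh randomness, generate $\bar Z^n$ from $Z^n$ and then $Q^n$ as in Lemma 1.

Averaging over the decoder's earlier outputs gives a kernel $\mathbf q_i$ that is a function of $(W,Y^{i-1})$. Given $(X^n,Y^n,Z^n,\bar Z^n,Q^n)$, the symbol $\hat X_i$ has law $\mathbf q_i(\cdot|Y_i)$. Define
$$\mathbf m_i=E[\mathbf q_i|X^n],\qquad \mathbf b_i=E[\mathbf q_i|W,Q^{i-1}].$$
Write $\mathbf q,\mathbf m,\mathbf b$ for these kernels at an independent uniform time $T$. They have a common mean $\bar q$.

**Step 1: the encoder's prediction controls the gain.** The kernel $\mathbf m_i$ is a function of $(W,X^{i-1})$. As in the proof of Proposition 6, the choice $U=(T,W,X^{T-1})$ gives a law (1), with $q_U=\mathbf m$ and $I(X_T;U)\le R'$. Since $G\le H(\hat X_T|Z_T)-\lambda Ed$, inequality (9) yields
$$J(R)\le J_0+\sqrt{2R'\operatorname{var}(\mathbf m)}+O(R).\tag{17}$$

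**Step 2: splitting the prediction.** Apply (6), at index $i-1$, to $g=f_{\mathbf q_i-\bar q}(x)$. Averaging over $i$ and $x\sim P_X$ gives
$$\operatorname{var}(\mathbf m)\le(\bar\rho^2+\epsilon)\operatorname{var}(\mathbf q)+(1-\bar\rho^2)\operatorname{var}(\mathbf b).\tag{18}$$

**Step 3: the kernel $\mathbf b$ is nearly optimal.** Put $\eta=CR'+\epsilon$. The reference law in (5) depends only on $\bar Z^n$, so
$$I(\hat X^n;Q^n|W,Z^n,\bar Z^n)\le I(Y^n;Q^n|W,Z^n,\bar Z^n)\le n\eta .$$
With $B=(T,W,Q^{T-1})$, it follows that
$$H(\hat X^n|W,Z^n)=H(\hat X^n|W,Z^n,\bar Z^n)\le nH(\hat X_T|B,Z_T)+n\eta.\tag{19}$$

Let $\Xi_i=(X_i,Y_i,Z_i,\bar Z_i,Q_i)$ and $\nu=P_{XYZ\bar Z}P_{Y|\bar Z}^{\otimes M}$. By (5),
$$E\,D(P_{\Xi^n|W}\|\nu^{\otimes n})\le I(X^n;W)+n\eta\le n(R'+\eta).$$
The chain rule and data processing give $\sum_iI(X_i,Y_i,Z_i;W,\Xi^{i-1})\le n(R'+\eta)$. Thus $A=(B,Y^{T-1})$ satisfies $I(A;X_T,Y_T,Z_T)\le R'+\eta$, and (10) applies with $q_A=\mathbf q$. Together with (19) and concavity, this gives
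$$\Phi(\bar q)\ge E\Phi(\mathbf b)\ge J_0-\delta,\qquad \delta=R+\eta+\omega(R'+\eta).$$

Hence $\operatorname{var}(\mathbf b)\le V_{\rm in}(\delta)$ and $\operatorname{var}(\mathbf q)\le V_{\rm out}(\delta)$. Substitute these bounds into (18) and (17). Let $R\downarrow0$ and then $\epsilon\downarrow0$, using (11). This proves (4) with $\bar\rho$ in place of $\rho$, and we finish by taking the infimum over $P_{\bar Z|Z}$. ∎

## Appendix D: Proof of Proposition 3

Let $(\tilde X,\tilde Y)$ have nonconstant components and maximal correlation $\rho_0$. Choose $\gamma(\tilde Y)$ with mean zero, variance one and $E[E[\gamma|\tilde X]^2]=\rho_0^2$. Independently, let $Z$ be Bernoulli$(1/3)$ and let $S$ be a fair sign.

Set $(X,Y)=(\tilde X,\tilde Y)$ if $Z=0$ and $(X,Y)=(S,e)$ if $Z=1$, using disjoint alphabets for the two cases. The output takes values in the support of $\tilde Y$. The distortion is
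$$d(X,\hat x)=d_0-\ln P_{\tilde Y}(\hat x)-ZS\gamma(\hat x),$$
where the constant $d_0$ makes it nonnegative.

Here $\Phi(q)=-d_0-D(r_q\|P_{\tilde Y}|P_Z)$. Thus $r=P_{\tilde Y}$ and
$$\ell_q(X)=-d_0+ZS\sum_{\hat x}q(\hat x|e)\gamma(\hat x).$$
Every optimal kernel has $q(\cdot|e)=P_{\tilde Y}$, so $V_{\rm in}=0$. Jensen's inequality gives $V_{\rm out}\le1/3$, with equality when $\mathbf q(\cdot|e)$ is a point mass at a sample from $P_{\tilde Y}$. Taking $\bar Z=Z$ shows that $\rho\le\rho_0$.

For achievability, take blocks of length $k$ and let $U$ be uniform on $\{1,\dots,N\}$. At the $j$th position with $Z=1$, output the $(j+U)$th observation of $\tilde Y$ if it has already arrived; call such a $j$ *served*. At all other positions, output a fresh sample from $P_{\tilde Y}$.

Given $(U,Z^k)$, the output is i.i.d. with law $P_{\tilde Y}$, so each kernel $\Gamma_u$ is optimal. Moreover,
$$\ell_{\Gamma_u}(X^k)=-kd_0+\sum_{j\text{ served}}S_{(j)}\,E[\gamma(\tilde Y_{(j+u)})|\tilde X_{(j+u)}],$$
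where bracketed indices count the samples of each type. Given $Z^k$, the summands for distinct pairs $(j,u)$ are centered and orthogonal, with variance $\rho_0^2$.

The $j$th position with $Z=1$ is almost surely preceded by $2j+o(j)$ observations. The expected number of served positions is therefore $k/3-o(k)$, and
$$\operatorname{var}_k(\Gamma_U)=(1-1/N)\,\rho_0^2\,(k/3-o(k)).$$
By (13), $\underline V\ge\rho_0^2/3$. Proposition 2 gives $\overline V\le\rho^2/3\le\rho_0^2/3$, so equality holds throughout. ∎

## Appendix E: Proof of Proposition 4

**Achievability.** Assume (7) and work under $P_{q^*}$. Since $Z$ is a function of $Y$, the expression
$$g(Y,\hat X)=P(X=x_0|Y)-P(X=x_0|\hat X,Z)$$
is a function of $(Y,\hat X)$. By (7), it is not almost surely zero for some $x_0$. We have $|g|\le1$ and $E[g|\hat X,Z]=0$. Also $E[g\,1\{X=x_0\}]=E[g^2]>0$, so $E[g|X]$ is not identically zero.

Since $V_{\rm out}>0$, some random kernel with mean $q^*$ has an atom $q$, of probability $s$, with $\|q-q^*\|>0$. Then $v=s(q-q^*)$ satisfies $q^*\pm v\in\mathcal Q$. For a fair sign $U$, define the causal kernels
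$$\Gamma_u(\hat x_1,\hat x_2|y_1,y_2)=q^*(\hat x_1|y_1)\big[q^*(\hat x_2|y_2)+u\,g(y_1,\hat x_1)\,v(\hat x_2|y_2)\big].$$

Because $E[g|\hat X,Z]=0$, under each $\Gamma_u$ the second letter has law $P_{q^*}$ and is independent of $(\hat X_1,Z_1)$. So both kernels are optimal. The rows of $v$ sum to zero, and therefore
$$\ell_{\Gamma_u-E\Gamma_U}(x_1,x_2)=u\,E[g|X=x_1]\,\ell_v(x_2).$$
This function is centered and nonzero, so (13) gives $\underline V>0$. Proposition 1 supplies the matching $O(\sqrt R)$ bound.

**Converse.** If $V_{\rm out}=0$, use Proposition 1. Suppose instead that $I(X;Y|\hat X,Z)=0$ under $P_{q^*}$. Then $I(X;Y|Z)=I(X;\hat X|Z)$, so
$$J_0=H_{q^*}(\hat X|X,Z)+I(X;Y|Z)-\lambda E_{q^*}d.\tag{20}$$

Take the codes of Appendix C, and let $\mathbf m_\infty$ be any subsequential limit in law of $\mathbf m$ as $R\downarrow0$. Applying (10) with $A=U$ and constant $B$ gives $\Phi(E\mathbf m_\infty)=J_0$. Hence $E\mathbf m_\infty=q^*$, and $Ed\to E_{q^*}d$ along the subsequence.

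Now (8), (20) and the continuity statement after (10) give
$$E\big[H_{\mathbf m_\infty}(\hat X|X,Z)\big]\ge H_{q^*}(\hat X|X,Z).$$
By strict concavity, $\mathbf m_\infty$ almost surely induces the same law of $(X,Z,\hat X)$ as $q^*$. As distortion is linear in the kernel, $E\Phi(\mathbf m_\infty)=J_0$. Uniqueness gives $\mathbf m_\infty=q^*$ almost surely. Thus $\operatorname{var}(\mathbf m)\to0$, and (17) gives $\overline V=0$. ∎

## Appendix F: Proof of Proposition 5

The following conditions hold outside a null set.

1. $P_{XY}>0$, and the posteriors $P_{X|Y=y}$ are distinct.
2. No nonempty proper subset of $\mathcal Y$ has probability equal to a multiple of $1/|\hat{\mathcal X}|$.
3. For $\hat x\ne\hat x'$, the function $d(\cdot,\hat x)-d(\cdot,\hat x')$ is nonconstant.
4. Around every cycle of the complete bipartite graph on $\mathcal Y$ and $\hat{\mathcal X}$, the alternating sum of the costs $E[d(X,\hat x)|Y=y]$ is nonzero.

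For condition 4, note that under condition 1 each alternating sum is a nonzero linear form in $d$.

The support graph of an optimal kernel has no cycle. Otherwise, moving mass around the cycle in one of its two directions would preserve both marginals and lower the distortion. Two distinct optimal kernels would have the same marginals, so the support of their average, which is also optimal, would contain a cycle. Hence $q^*$ is unique.

As $\lambda\downarrow0$, the law $r$ tends to the uniform law. Each component of the support graph has equal mass on its two sides. By condition 2, the graph is therefore connected for small $\lambda$.

It follows that some $\hat x$ has two neighbours, and condition 1 gives $I(X;Y|\hat X)>0$. Likewise, some $y$ has two neighbours $\hat x,\hat x'$. Let $v$ move a small mass between them, so that $q^*\pm v\in\mathcal Q$. Then $\bar\ell_v=0$ by (3), while $\ell_v\not\equiv0$ by conditions 1 and 3. Thus $V_{\rm out}\ge\|v\|^2>0$.

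Propositions 1 and 4 now give $0=V_{\rm in}<\underline V$. Finally, $P_{XY}>0$ implies $\rho<1$, so Proposition 2 gives $\overline V<V_{\rm out}$. ∎

## Appendix G: Proof of Proposition 7

**Memoryless decoders.** Perfect privacy requires $E[\hat X|U=u]=0$ for each $u$. Let $s_\pm$ be the means of $q_u(\cdot|\pm1)$. Then
$$E[X\hat X|u]=\operatorname{Cov}(X,\hat X|u)=(1-p)\frac{s_+-s_-}{2}\operatorname{Var}(X|u)\le1-p .$$
Hence $D\ge p/2$. Copying unerased symbols and filling erasures with fair signs attains $p/2$ at zero rate.

**Converse and outer bound.** The kernel just described is the unique optimal kernel, and $J_0=\ln2-\lambda p/2$. A random kernel with this mean can vary only the bias $s\in[-1,1]$ used on erasures, and $\ell_q(x)=J_0+\lambda psx/2$. Thus $V_{\rm out}=\lambda^2p^2/4$.

Since $\rho^2=1-p$ and $\ln2-\lambda D^*(R)\le J(R)$, Proposition 2 gives $\limsup\kappa(R)\le\sqrt{1-p}$. For $\mathcal R_{\rm out}$, Proposition 1 gives an upper limit of one. It is attained by taking $U$ to be the output of a binary symmetric channel with input $X$ and filling erasures with $U$.

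**Achievability.** Fix $0<b<\beta$ and a block length $k\ge2$. Let $\phi_i=b/(1-p)$ if $Y_i$ is unerased, and $\phi_i=-b/p$ otherwise. Then $E\phi_i=0$ and $|\phi_i|<1$.

First let $U^k$ be fair signs independent of the source. The decoder copies unerased symbols and fills an erasure at time $i$ with a sign of mean $g_i$, where
$$g_1=0,\qquad g_{i+1}=U_{i+1}\hat X_i\phi_i .$$
Suppose that $E[g_i|U^k,\hat X^{i-1}]=0$. Given $(U^k,\hat X^{i-1})$, the sign $\hat X_i$ is then fair whether or not $Y_i$ is erased. So $\phi_i$ is independent of $(U^k,\hat X^i)$, and $E[g_{i+1}|U^k,\hat X^i]=0$. By induction, $\hat X^k$ is uniform given $U^k$.

The predictions $m_i=E[g_i|U^k,X^k]$ satisfy
$$m_1=0,\qquad m_{i+1}=bU_{i+1}(X_i-m_i).$$
Thus $E[m_{i+1}^2]=b^2(1+E[m_i^2])$, and $w_k=\frac1k\sum_iE[m_i^2]$ tends to $b^2/(1-b^2)$.

Now tilt the law of $(U^k,X^k)$ by the factor $1+\theta\sum_iX_im_i$. This preserves both marginals, and the rate per letter is $R=\theta^2w_k/2+O(\theta^3)$. To keep privacy perfect, replace the mean $g_i$ by $g_i+c_i$, where successively
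$$c_i=-\frac{1-p}{p}E_\theta[X_i|U^k,\hat X^{i-1}]-E_\theta[g_i|U^k,\hat X^{i-1}].$$
This makes $\hat X_i$ fair given $(U^k,\hat X^{i-1})$. By induction, $(U^k,\hat X^{i-1})$ is uniform, and $c_i$ is a polynomial in $\theta$ that vanishes at zero. So $|g_i+c_i|\le1$ for small $\theta$, and the decoder is valid and causal.

The conditional mean $E_\theta[g_i+c_i|U^k,X^k]$ depends only on $(U^k,X^{i-1})$ and equals $m_i+O(\theta)$. Therefore
$$\sum_iE_\theta[X_i(g_i+c_i)]=\theta kw_k+O(\theta^2),\qquad D=\frac p2(1-\theta w_k)+O(\theta^2).$$
The inner bound on blocks gives $\liminf\kappa(R)\ge\sqrt{w_k}$. Let $k\to\infty$ and $b\uparrow\beta$. ∎

## Appendix H: Proof of Proposition 8

Here $J_0=\ln2-1$. A sign of mean $s$ has entropy between $\ln2-s^2$ and $\ln2-s^2/2$.

**Converse.** Consider a code with $H(W)\le nR$. Let $g_i(W,Y^{i-1})$ be the mean of the law $\mathbf q_i(\cdot|e)$ from Appendix C. Put $m_i=E[g_i|X^n]$ and $\mu=E[A_Tm_T^2]$.

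Given $X^n$, the sequences $Y^n$ and $Z^n$ are independent with the same law. Hence
$$E[\hat X_i\,A_i\,g_i(W,Z^{i-1})]=E[A_im_i^2].$$
The factor multiplying $\hat X_i$ is known to the eavesdropper and bounded by one. So $E|E[\hat X_i|W,Z^n]|\ge E[A_im_i^2]$, and the equivocation is at most $\ln2-\mu^2/2$.

With $U=(T,W,X^{T-1})$, the Cauchy–Schwarz inequality gives
$$1-Ed=E[A_TS_Tm_T]\le\sqrt{\mu\,E\big[E[S_T|U,A_T]^2\big]}\le\sqrt{2\mu R}.$$
Therefore $J(R)-J_0\le\max_{\mu\ge0}\big(\sqrt{2\mu R}-\mu^2/2\big)=O(R^{2/3})$.

**Achievability.** Take blocks of length $k=3j+1$. Call a block *good* if $A_k=1$ and at least $j$ earlier positions have $A_i=0$. This has probability at least $1/4$.

In a good block, let $\mathcal I$ be the first $j$ such positions. Let $U$ be a sign with conditional mean $\theta S_k\prod_{i\in\mathcal I}S_i$, and output $\hat X_k=U\prod_{i\in\mathcal I}Y_i$. All other outputs, and $U$ in the other blocks, are fresh fair signs.

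Then $I(X^k;U)\le\theta^2$. Conditional on a good block, $E[S_k\hat X_k]=\theta a^j$ and $|E[\hat X_k|U,Z^k]|=a^{2j}$. Choosing $\theta=2a^{3j}$, for large $j$, gives
$$J(4a^{6j})-J_0\ge\frac{\theta a^j-a^{4j}}{4k}=\frac{a^{4j}}{4(3j+1)}.$$
Since $J$ is nondecreasing, $J(R)-J_0=\Omega\big(R^{2/3}/\ln(1/R)\big)$. ∎

## References

[1] K. Kittichokechai, T. J. Oechtering, and M. Skoglund, "Lossy source coding with reconstruction privacy," arXiv:1402.4308, 2014.

[2] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 52, no. 12, 2006.

[3] N. Merhav, "On the Shannon cipher system with a capacity-limited key-distribution channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

[4] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," arXiv:1305.3905, 2013.

[5] Y. Kaspi and N. Merhav, "Zero-delay and causal secure source coding," arXiv:1311.4723, 2013.

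[6] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," arXiv:1411.5767, 2014.

[7] Y. Hamdi, A. B. Wagner, and D. Gündüz, "Rate-distortion-perception trade-off with strong realism constraints: Role of side information and common randomness," arXiv:2507.14825, 2025.

[8] X. Qu, R. Li, J. Chen, L. Yu, and X. Wang, "Channel-aware optimal transport: A theoretical framework for generative communication," preprint, 2024.

[9] C. L. Canonne, V. Guruswami, R. Meka, and M. Sudan, "Communication with imperfectly shared randomness," in *Proc. ITCS*, 2015.

[10] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.

[11] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," arXiv:1505.00769, 2015.

[12] S. Beigi and A. Gohari, "Monotone measures for non-local correlations," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

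[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[14] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, vol. 37, 1966.

[15] M. Ben-Or and N. Linial, "Collective coin flipping," in *Randomness and Computation*, S. Micali, Ed., 1989.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
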